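\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem*{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbf{E}}

\title{Learning From Ergodic Data: Exact Limits for Binary and Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how close a randomized classifier can get to the Bayes risk when its training data are only known to be stationary and ergodic. The smallest asymptotic excess risk that can be guaranteed, almost surely or in probability, is exactly $1/4$ for two classes and exactly $1/e$ for infinitely many classes. For $m$ classes it lies between $(1-1/m)^m$ and $1/e$. Earlier work showed that zero cannot be guaranteed. We also characterize the separable multiclass hypothesis classes that are learnable from ergodic data. A one-vs-all condition decides whether consistent learning is possible, while a weaker one-vs-one condition decides whether every fixed accuracy can be reached. In contrast to the binary case, a countable PAC learnable class may admit no consistent rule.
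\end{abstract}

\section{Introduction}

A basic question about classification is how much independence it needs. For iid data, Stone \cite{stone} proved that a single rule can approach the Bayes risk for every distribution. Steinwart, Hush and Scovel \cite{shs} obtained consistency for processes that satisfy a law of large numbers, with a regularization sequence that depends on the process. Some dependence of this kind is unavoidable: building on \cite{an98}, Nobel \cite{nobel} proved that no rule is consistent for all stationary ergodic processes. Positive results for ergodic data therefore restrict the target. Morvai, Kulkarni and Nobel \cite{mkn} assumed a known bound on the variation of the regression function. Adams and Nobel \cite{an10} proved uniform convergence for countable VC classes, and van Handel \cite{vh} characterized the separable classes with this property.

These results leave two questions open. First, Nobel's theorem does not say how close to the Bayes risk a rule can get. For instance, it does not exclude a guarantee like the bound of twice the Bayes risk that Cover and Hart \cite{ch} gave for iid data. Second, multiclass learning with infinitely many labels does not require uniform convergence \cite{dsbs}, so the results of \cite{an10,vh} do not tell us which multiclass hypothesis classes are learnable from ergodic data. In this paper, we settle the first question for two classes and for infinitely many classes, and we settle the second for all separable hypothesis classes.

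Our answer to the first question is that a learner can do no better than to guess the Bayes risk. The optimal rule draws a target error from a fixed distribution and uses the coarsest histogram whose training error meets the target. For two or infinitely many classes, every continuous guarantee that some rule attains is attained by a rule of this form. The best additive guarantees are $1/4$ and $1/e$ respectively, and the guarantee $1/e$ is valid for every number of classes. No bound of Cover--Hart type is possible. To our knowledge, these are the first sharp bounds for this problem.

For the second question, we find three kinds of hypothesis classes. For the first kind, empirical risk minimization (ERM) is consistent. For the second kind, each $\epsilon>0$ has a rule with asymptotic excess risk at most $\epsilon$, but no rule, proper or improper, is consistent. For the third kind, no rule guarantees an excess risk below $1/4$. The second kind contains a PAC learnable class, so the Adams--Nobel theorem does not extend to all learnable multiclass problems.

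Our lower bounds apply Baire's theorem to a space of stationary processes. They use the genericity of ergodic laws, due to Parthasarathy \cite{partha}, and resemble the locking sequences of inductive inference \cite{blum}. The new steps are to hide the training process inside another process with a different marginal, and to repeat the argument along a martingale of label distributions. Choosing the coarsest model that meets a target error is a form of the discrepancy principle \cite{morozov}. The scalar optimization that yields $1/e$ is the minimax regret pricing problem of Bergemann and Schlag \cite{bs}.

Related work also includes the characterization of iid multiclass learnability by the DS dimension \cite{bcdmy} and the sample complexity bounds of \cite{cohen}. Sequential prediction of ergodic processes, where universally optimal strategies exist \cite{glm}, is a different problem, because there the predictor is updated after every example.

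\section{Preliminaries}

\subsection{Settings}

Let $\mc X$ be an uncountable Polish space, such as $\mathbb R^d$. Let $\mc Y=\{1,\dots,m\}$ with $2\le m\le\infty$, where $m=\infty$ means $\mc Y=\mathbb N$ and $1/m=0$. The training data are the first $n$ terms of a stationary ergodic process $Z_i=(X_i,Y_i)$ with marginal distribution $P$. We call such a process \emph{ergodic} for short.

A \emph{classifier} $f$ is a Borel map that assigns to each $x$ a probability vector $f(\cdot|x)$ on $\mc Y$, from which the prediction is drawn. Borel functions $\mc X\to\mc Y$ are special cases. The risk and the training error of $f$ are
\[
R_P(f)\triangleq 1-\int f(y|x)\,dP(x,y),\qquad R_n(f)\triangleq 1-\frac1n\sum_{i=1}^n f(Y_i|X_i),
\]
and the Bayes risk is $R^*(P)\triangleq\inf_fR_P(f)$. A \emph{rule} is a sequence of classifiers $\wh f_n(y|x)=\wh f_n(y|x;Z_1,\dots,Z_n)$ that are jointly Borel in all arguments.

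For a given process, the risk of a rule is \emph{strongly bounded} by $b$ if $\limsup_nR_P(\wh f_n)\le b$ almost surely. It is \emph{weakly bounded} by $b$ if $\E(R_P(\wh f_n)-b)_+\to0$, that is, if the bound holds asymptotically in probability. The first property implies the second. We prove all upper bounds in the strong sense and all lower bounds in the weak sense.

A rule strongly (weakly) \emph{attains} a function $\varphi:[0,1-1/m)\to\mathbb R$ if its risk is strongly (weakly) bounded by $\varphi(R^*(P))$ for every ergodic process with $R^*(P)<1-1/m$. In the omitted case $R^*(P)=1-1/m$, all classifiers are optimal. A rule has strong (weak) \emph{excess $c$ over} a class $\mc H$ if its risk is strongly (weakly) bounded by $\inf_{h\in\mc H}R_P(h)+c$ for every ergodic process. When no class is named, the comparison is with $R^*(P)$.

Fix successively finer finite Borel partitions $\pi_1,\pi_2,\dots$ of $\mc X$ that generate its Borel $\sigma$-algebra. Let $\mc G_k$ be the finite set of functions $\mc X\to\{1,\dots,\min(m,k)\}$ that are constant on the cells of $\pi_k$. These sets increase with $k$, and they have the following standard property.

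\begin{proposition}\label{prop:approx}
For every $P$, we have $\min_{g\in\mc G_k}R_P(g)\to R^*(P)$.
\end{proposition}

\begin{proof}
Let $f^*:\mc X\to\mc Y$ be a Bayes classifier and let $\epsilon>0$. Choose a finite $L\le m$ with $P(f^*(X)>L)<\epsilon$. For large $k$, each set $\{f^*=y\}$ with $y\le L$ differs from a union of cells of $\pi_k$ by a set of probability less than $\epsilon/L$. Hence some $g\in\mc G_k$ agrees with $f^*$ with probability at least $1-2\epsilon$. \qed
\end{proof}

\subsection{Independence Conditions for the Multiclass Setting}

A \emph{hypothesis class} $\mc H$ is a nonempty set of Borel functions $\mc X\to\mc Y$. As in \cite{vh}, we impose the following condition, which every countable class satisfies.

\begin{assumption}[Separability]
There is a countable $\mc H_0\subseteq\mc H$ such that, on each finite subset of $\mc X$, every $h\in\mc H$ agrees with some member of $\mc H_0$.
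\end{assumption}

A sequence of pairs $(A_i,B_i)_{i\in\mathbb N}$ with $A_i\cap B_i=\emptyset$ is \emph{independent} if $\bigcap_{i\in I}A_i\cap\bigcap_{i\notin I}B_i\ne\emptyset$ for every $I\subseteq\mathbb N$. This is called Boolean $\sigma$-independence in \cite{vh}. It has two multiclass versions.

\begin{definition}
A sequence $h_1,h_2,\dots$ is \emph{one-vs-all independent} if the pairs $(\{h_i=y\},\{h_i\ne y\})$ are independent for some label $y$. It is \emph{one-vs-one independent} if the pairs $(\{h_i=y\},\{h_i=y'\})$ are independent for some labels $y\ne y'$.
\end{definition}

The second property implies the first. An independent sequence shatters arbitrarily large finite sets: index $2^d$ of its pairs by the sets $I\subseteq\{1,\dots,d\}$, and choose $x_j$ to lie in $A_I$ when $j\in I$ and in $B_I$ otherwise. Thus finite graph dimension excludes one-vs-all independence, and finite Natarajan dimension excludes one-vs-one independence (see \cite{dsbs} for these dimensions).

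\section{The Plug-in Classifier With a Random Target Error}

Let $\wh g_{n,k}\in\mc G_k$ be the histogram plug-in classifier. On each cell of $\pi_k$, it predicts the most frequent training label among $1,\dots,\min(m,k)$, with ties broken toward the smallest label. It minimizes $R_n$ over $\mc G_k$.

Given a target error $t$, let $k_n(t)$ be the smallest $k\le n$ with $R_n(\wh g_{n,k})\le t$, and let $k_n(t)=n$ if there is none. For a probability measure $F$ on $[0,1]$, we define
\[
\wh f_{n,t}\triangleq\wh g_{n,k_n(t)},\qquad \wh f_{n,F}(y|x)\triangleq F\big(\{t:\wh f_{n,t}(x)=y\}\big).
\]
The classifier $\wh f_{n,F}$ is a mixture of at most $n$ histograms. Its performance will be described by the function
\begin{equation}\label{eq:Phi}
\Phi_{m,F}(r)\triangleq\int_{(r,1]}t\,F(dt)+\Big(1-\frac r{m-1}\Big)F([0,r]),
\end{equation}
where $r/(m-1)=0$ if $m=\infty$. The first term accounts for targets above the Bayes risk $r$. The second accounts for the remaining targets, for which the histogram may overfit.

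\section{Approaching the Bayes Risk With Ergodic Data}
\label{sec:bayes}

We first compare a rule with the Bayes classifier. The following elementary lemma shows that a target above the Bayes risk is eventually met. It is proved in Section \ref{pf:target}.

\begin{lemma}\label{lem:target}
For every ergodic process, the following holds almost surely. Every real sequence $t_n$ with $\liminf_nt_n>R^*(P)$ satisfies $\limsup_n\,(R_P(\wh f_{n,t_n})-t_n)\le0$.
\end{lemma}

The lower bounds need some notation. Fix a rule. A \emph{Cantor set} is a homeomorphic copy of $\{0,1\}^{\mathbb N}$, and $\mc X$ contains one. A Cantor set $C\subseteq\mc X$ is \emph{regular} if, for all $n$ and all labels $y,y_1,\dots,y_n$, the function
\[
(x,x_1,\dots,x_n)\mapsto\wh f_n\big(y|x;(x_1,y_1),\dots,(x_n,y_n)\big)
\]
on $C^{n+1}$ is continuous at every tuple with distinct entries.

We identify $C$ with $\{0,1\}^{\mathbb N}$. Two points whose longest common prefix has length $k$ are at distance $2^{-k}$. A \emph{$k$-cell} is the set of points with a given prefix of length $k$. For distributions on $C\times\mc Y$, we write $P\sim_kQ$ if $P(D\times\{y\})=Q(D\times\{y\})$ for all $k$-cells $D$ and all labels $y$.

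Let $\mc M$ be the set of laws $\mu$ of stationary processes on $C\times\mc Y$ such that the marginal $P_\mu$ is nonatomic and the inputs $X_1,X_2,\dots$ are almost surely distinct. These laws need not be ergodic. We give $\mc M$ the weak topology. It is metrized by the Wasserstein distance $W$ associated with the metric
\[
\sum_{i\ge1}2^{-i}\max\big(\mathrm{dist}(x_i,x_i'),\mathbf 1_{\{y_i\ne y_i'\}}\big).
\]
For a set $\mc Q$ of distributions, let $\mc M(\mc Q)\triangleq\{\mu\in\mc M:P_\mu\in\mc Q\}$.

The next lemma is our main tool. It says that a successful rule, when trained on certain processes, must also do well on other distributions that agree with the training distribution at a fixed resolution. It is proved in Section \ref{pf:lock}.

\begin{lemma}\label{lem:lock}
Every Cantor set in $\mc X$ contains a regular one. Let $C$ be regular and let $\mc Q$ be a weakly closed set of distributions on $C\times\mc Y$. Suppose that the risk of the rule is weakly bounded by $b$ for every ergodic law in $\mc M(\mc Q)$. Let $\epsilon,\rho\in(0,1)$, and let $U\subseteq\mc M$ be an open set that meets $\mc M(\mc Q)$. Then there exist an open set $U'\subseteq U$ that meets $\mc M(\mc Q)$ and integers $k,N$ such that
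\[
\E_\mu R_Q(\wh f_n)\le b+\epsilon
\]
for all $\mu\in U'$, all $n\ge N$, and all nonatomic $Q\in\mc Q$ with $Q\sim_kP_\mu$ and $Q\ge\rho P_\mu$.
\end{lemma}

The conclusion remains true when $k$ is increased, and it does not require $P_\mu\in\mc Q$. We can therefore apply the lemma again inside $U'$, with a smaller Bayes risk. After several rounds, one classifier has to meet the guarantees for several Bayes risks at once. This leads to the following lemma, proved in Section \ref{pf:finite}. We write
\[
\psi_{q,r}(t)\triangleq\begin{cases}t&\text{if }t\ge r,\\ 1-r/(q-1)&\text{if }t<r.\end{cases}
\]

\begin{lemma}\label{lem:finite}
Let $q$ be an integer with $2\le q\le m$, and let $1-1/q>r_1>\dots>r_J>0$. Suppose that, for each $j$, the risk of a rule is weakly bounded by $b_j$ for every ergodic process with Bayes risk $r_j$. Then there is a probability measure $F$ on $[0,1]$ such that $b_j\ge\int\psi_{q,r_j}\,dF$ for all $j$.
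\end{lemma}

Lemmas \ref{lem:target} and \ref{lem:finite} lead to a description of the attainable guarantees. The passage to the limit is carried out in Section \ref{pf:thms}.

\begin{theorem}\label{thm:frontier}
Let $2\le m\le\infty$.
\begin{enumerate}
\item[(a)] For every $F$, the rule $\wh f_{n,F}$ strongly attains $\Phi_{\infty,F}$. If $m=2$, it strongly attains $\Phi_{2,F}$.
\item[(b)] If some rule weakly attains a continuous function $\varphi$, then there is a probability measure $F$ on $[0,1]$ with $\varphi\ge\Phi_{m,F}$ on $[0,1-1/m)$.
\end{enumerate}
In particular, for $m=2$ and $m=\infty$, a continuous $\varphi$ is attainable in either sense if and only if $\varphi\ge\Phi_{m,F}$ for some $F$.
\end{theorem}

Optimizing over $F$ gives the best additive guarantee. The calculation is also in Section \ref{pf:thms}.

\begin{theorem}\label{thm:constants}
If $F$ has density $1/(1-t)$ on $[0,1-1/e]$, then $\wh f_{n,F}$ has strong excess $1/e$ for every $m$. If $m=2$ and $F$ has density $(1-2t)^{-3/2}$ on $[0,3/8]$, then $\wh f_{n,F}$ has strong excess $1/4$. Conversely, if a rule has weak excess $c$, then
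\[
c\ge(1-1/m)^m\quad\text{for }m<\infty,\qquad c\ge1/e\quad\text{for }m=\infty.
\]
\end{theorem}

Since $\Phi_{m,F}(0)>0$ for every $F$, Theorem \ref{thm:frontier} also shows that no rule guarantees a constant multiple of the Bayes risk. Moreover, accuracy on clean data is costly. If a continuous attainable $\varphi$ has $\varphi(0)\le\epsilon$, then Markov's inequality gives $F((r,1])\le\epsilon/r$, and so $\varphi(r)\ge(1-\epsilon/r)(1-r)$. This is close to $1$ when $\epsilon\ll r\ll1$.

\section{Competing With a Hypothesis Class on Ergodic Data}
\label{sec:class}

We now compare a rule with the best member of a separable class $\mc H$. The rule may output classifiers outside $\mc H$, and the data need not be realizable. The first lemma describes how much the class can overfit. Part (b) is essentially contained in \cite{vh}, and the proof of both parts in Section \ref{pf:overfit} uses the boundary argument of that paper.

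\begin{lemma}\label{lem:overfit}
For every ergodic process, the following statements hold almost surely.
\begin{enumerate}
\item[(a)] If $\mc H$ contains no one-vs-one independent sequence, then\\ $\liminf_n\min_{h\in\mc H_0}R_n(h)\ge R^*(P)$.
\item[(b)] If $\mc H$ contains no one-vs-all independent sequence, then\\ $\sup_{h\in\mc H_0}|R_n(h)-R_P(h)|\to0$.
\end{enumerate}
\end{lemma}

In case (a), the best training error need not converge to the best risk in $\mc H$, but it provides a safe target for Lemma \ref{lem:target}. The next lemma gives the converse statements. It is proved in Section \ref{pf:hard}.

\begin{lemma}\label{lem:hard}
\begin{enumerate}
\item[(a)] If $\mc H$ contains a one-vs-one independent sequence, then no rule has weak excess less than $1/4$ over $\mc H$.
\item[(b)] If $\mc H$ contains a one-vs-all independent sequence, then no rule has weak excess $0$ over $\mc H$.
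\end{enumerate}
\end{lemma}

By separability, $\min_{\mc H_0}R_n\le R_n(h)$ for every $h\in\mc H$. The ergodic theorem, applied along a minimizing sequence in $\mc H$, then gives $\limsup_n\min_{\mc H_0}R_n\le\inf_{\mc H}R_P$ almost surely. Combining this fact with Lemmas \ref{lem:target}, \ref{lem:overfit} and \ref{lem:hard} and with Theorem \ref{thm:constants}, we obtain the following theorem.

\begin{theorem}\label{thm:classes}
Let $\mc H$ be a separable hypothesis class.
\begin{enumerate}
\item[(a)] If $\mc H$ contains no one-vs-all independent sequence, then ERM over $\mc H_0$ has strong excess $0$ over $\mc H$.
\item[(b)] If $\mc H$ contains a one-vs-all but no one-vs-one independent sequence, then no rule has weak excess $0$ over $\mc H$. However, for every $\epsilon>0$, the rule $\wh f_{n,t_n}$ with $t_n=\min_{\mc H_0}R_n+\epsilon$ has strong excess $\epsilon$ over $\mc H$.
\item[(c)] If $\mc H$ contains a one-vs-one independent sequence, then the optimal excess over $\mc H$, in either sense, lies in $[1/4,1/e]$. It equals $1/4$ when $m=2$.
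\end{enumerate}
\end{theorem}

Case (b) occurs for a variant of a class from \cite{dsbs}. Let $\mc X=\{0,1\}^{\mathbb N}$, list its clopen subsets as $D_2,D_3,\dots$, and let $h_i$ equal $i$ on $D_i$ and $1$ elsewhere. The hypotheses associated with the sets $\{x:x_j=1\}$ are one-vs-all independent for the label $1$. Every other label is used by at most one hypothesis, so there is no one-vs-one independent sequence. For the same reason, the class has a sample compression scheme of size one, and it is therefore agnostically PAC learnable \cite{dmy}. Still, no rule learns it consistently from ergodic data.

\section{Remarks}

For $3\le m<\infty$, we do not determine the exact optimal excess. The two bounds in Theorem \ref{thm:constants} differ by $O(1/m)$, so $1/e$ is the best constant that does not depend on the number of classes.

The lower bounds also cover rules that use extra randomness during training, because averaging over that randomness preserves weak bounds by Jensen's inequality. They do not address the weaker requirement $\limsup_n\E R_P(\wh f_n)\le R^*(P)+c$. Our upper bounds hold for that requirement, even for the deterministic classifiers $\wh f_{n,T}$ with a single draw $T\sim F$, but its optimal constant may be smaller.

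The upper bounds use only that the relative frequency of each Borel set converges almost surely to its $P$-probability. They thus apply to some nonstationary data as well, such as independent examples whose distributions converge setwise to $P$ at an arbitrary unknown rate.

\section{Technical Proofs}

We use three facts from descriptive set theory \cite{kechris}.
\begin{enumerate}
\item[(K1)] A Baire measurable map between Polish spaces has a continuous restriction to some dense $G_\delta$ set (Theorem 8.38).
\item[(K2)] If $C_0$ is a Cantor set and $E_n\subseteq C_0^n$ is comeager for each $n$, then there is a Cantor set $C\subseteq C_0$ such that, for each $n$, all $n$-tuples of distinct points of $C$ lie in $E_n$ (Theorem 19.1).
\item[(K3)] If $\Omega$ is Polish and a Borel set $E\subseteq\Omega\times\mc X$ has a nonempty section at every $\omega\in\Omega$, then $E$ contains the graph of a Baire measurable map $\Omega\to\mc X$ (Theorems 18.1 and 21.6).
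\end{enumerate}

\subsection{Proof of Lemma \ref{lem:target}}
\label{pf:target}

Almost surely, $R_n(g)\to R_P(g)$ for all $g$ in the countable set $\bigcup_k\mc G_k$. We work on this event. By Proposition \ref{prop:approx}, there exist $k$ and $g\in\mc G_k$ with $R_P(g)<\liminf_nt_n$. For large $n$, we have $R_n(\wh g_{n,k})\le R_n(g)\le t_n$. Hence $\wh f_{n,t_n}$ lies in $\mc G_k$ and has training error at most $t_n$. It follows that
\[
R_P(\wh f_{n,t_n})-t_n\le\max_{g'\in\mc G_k}|R_P(g')-R_n(g')|\to0.
\]

\subsection{Proof of Lemma \ref{lem:lock}}
\label{pf:lock}

For each $n$, the definition of regularity involves countably many Borel functions. By (K1), they all have continuous restrictions to one comeager set of tuples. By (K2), we can pass to a Cantor set $C$ whose tuples of distinct points lie in these comeager sets. Such tuples form an open subset of $C^{n+1}$, so $C$ is regular.

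We will use the following two operations on a law $\mu\in\mc M$.

\emph{Relocation.} Let $\tilde P\sim_kP_\mu$ be nonatomic. Keep the labels, and redraw each $X_i$ from $\tilde P$ conditioned on the $k$-cell of $X_i$ and on the label $Y_i$. The draws are conditionally independent. The resulting law is in $\mc M$, has marginal $\tilde P$, and is within distance $2^{-k}$ of $\mu$.

\emph{Ergodic approximation.} Concatenate independent copies of $(Z_1,\dots,Z_L)$, and shift the sequence by an independent uniform element of $\{0,\dots,L-1\}$. The resulting law is stationary and has marginal $P_\mu$. It lies in $\mc M$ because $P_\mu$ is nonatomic. A shift-invariant event has probability $0$ or $1$ for the iid sequence of blocks, and has the same probability after any shift. Hence the new law is ergodic. It converges to $\mu$ as $L\to\infty$, because the first $n$ terms lie in one block with probability at least $1-n/L$.

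Stationarity is a closed condition. The probabilities $\mu(X_i=X_j)$ and $(P_\mu\otimes P_\mu)(\text{diagonal})$ are upper semicontinuous in $\mu$, so their zero sets are $G_\delta$. Thus $\mc M$ and its closed subset $\mc M(\mc Q)$ are Polish spaces.

Consider the countably many events that prescribe the $k$-cells and the labels of finitely many examples. By the mean ergodic theorem, $\mu$ is ergodic if and only if, for each such event, the variances of its relative frequencies over the first $n$ shifts have infimum zero. Each variance is continuous in $\mu$, so ergodicity is a $G_\delta$ condition. By ergodic approximation, the ergodic laws form a dense $G_\delta$ subset of $\mc M(\mc Q)$.

Next, the function
\[
S_n(\mu)\triangleq\E_\mu\big(R_{P_\mu}(\wh f_n)-b\big)_+
\]
is continuous on $\mc M$. To see this, let $r(\sigma,P)$ be the risk under $P$ of the classifier trained on the sample $\sigma$. This is the integral of a fixed bounded function with respect to $\delta_\sigma\otimes P$. If $\sigma$ has distinct inputs and $P$ is nonatomic, then regularity makes the integrand continuous almost everywhere for this measure. By the mapping theorem, $r$ is jointly continuous at $(\sigma,P)$. A second application of the mapping theorem, to the product of the law of $(Z_1,\dots,Z_n)$ and $\delta_{P_\mu}$, gives the continuity of $S_n$.

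The closed sets
\[
K_N\triangleq\{\mu\in\mc M(\mc Q):S_n(\mu)\le\rho\epsilon\text{ for all }n\ge N\}
\]
cover the ergodic laws in $\mc M(\mc Q)$. By Baire's theorem, one of them contains a nonempty relatively open subset of $U\cap\mc M(\mc Q)$. Thus there exist $N$, $\mu_0\in\mc M(\mc Q)$ and $\delta>0$ such that the open ball $B(\mu_0,2\delta)$ of $\mc M$ satisfies
\[
B(\mu_0,2\delta)\subseteq U,\qquad B(\mu_0,2\delta)\cap\mc M(\mc Q)\subseteq K_N.
\]
Let $U'=B(\mu_0,\delta)$ and choose $k$ with $2^{-k}\le\delta$.

Let $\mu$, $n$ and $Q$ be as in the lemma. Then $\tilde P=(Q-\rho P_\mu)/(1-\rho)$ is a nonatomic distribution with $\tilde P\sim_kP_\mu$. Let $\tilde\mu$ be the corresponding relocation of $\mu$, and let $\nu=\rho\mu+(1-\rho)\tilde\mu$. The law $\nu\in\mc M$ has marginal $Q$ and satisfies $W(\nu,\mu)\le\delta$. Hence $\nu\in K_N$, and
\[
\rho\,\E_\mu\big(R_Q(\wh f_n)-b\big)_+\le S_n(\nu)\le\rho\epsilon.
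\]
Dividing by $\rho$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:finite}}
\label{pf:finite}

Fix a regular Cantor set $C$ and $\epsilon\in(0,1)$. Let
\[
a_j\triangleq\frac{r_j}{q-1},\qquad u_j\triangleq1-qa_j,\qquad\rho\triangleq\epsilon a_J,
\]
so that $0<u_1<\dots<u_J<1$. For $v\in\{1,\dots,q\}$, define a probability vector on $\{1,\dots,q\}$ by $p_j^v(y)=a_j+u_j\mathbf 1_{\{y=v\}}$. Its largest entry is $1-r_j$. The transition matrix
\[
T_j(v,v')\triangleq\frac{u_j}{u_{j+1}}\mathbf 1_{\{v=v'\}}+\frac1q\Big(1-\frac{u_j}{u_{j+1}}\Big)
\]
satisfies
\begin{equation}\label{eq:mart}
\sum_{v'}T_j(v,v')\,p_{j+1}^{v'}=p_j^v.
\end{equation}

We construct locally constant maps $V_j:C\to\{1,\dots,q\}$, closed sets of distributions $\mc Q_j$, open sets $\mc M=U_0\supseteq U_1\supseteq\dots\supseteq U_J$, integers $k_1<\dots<k_J$, and laws $\mu_j\in U_j$ with marginals $P_j\in\mc Q_j$. For a distribution $\xi$ on $C$, let $[\xi]_j$ denote the distribution under which $X\sim\xi$ and $Y$ has conditional law $p_j^{V_j(X)}$. Its Bayes risk is $r_j$. The set of all $[\xi]_j$ is closed, since it is defined by linear equations between the probabilities of clopen sets.

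Start with $V_1\equiv1$, and let $\mc Q_1$ consist of all $[\xi]_1$. Then $U_0$ meets $\mc M(\mc Q_1)$. Suppose that $V_j$ and $\mc Q_j$ have been defined and that $U_{j-1}$ meets $\mc M(\mc Q_j)$. Apply Lemma \ref{lem:lock} with $\mc Q_j,b_j,U_{j-1},\epsilon,\rho$ to obtain $U_j,k_j,N_j$, and pick $\mu_j\in U_j\cap\mc M(\mc Q_j)$. Increase $k_j$ so that it exceeds the earlier values, $V_j$ is constant on $k_j$-cells, and $U_j$ contains the closed ball of radius $2^{-k_j}$ around $\mu_j$.

If $j<J$, split each $k_j$-cell $D$ into $q$ nonempty clopen sets $D^1,\dots,D^q$, and put $V_{j+1}=v$ on $D^v$. Let
\[
\mc Q_{j+1}\triangleq\{[\xi]_{j+1}:[\xi]_{j+1}\sim_{k_j}P_j\}.
\]
Choose a nonatomic $\xi$ with $\xi(D^v)=P_j(D\times\mc Y)\,T_j(V_j(D),v)$. By \eqref{eq:mart}, we have $[\xi]_{j+1}\sim_{k_j}P_j$. Relocating $\mu_j$ to this marginal shows that $U_j$ meets $\mc M(\mc Q_{j+1})$, so the construction continues.

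Now let $\mu=\mu_J$ and $P=P_J$, and let $\xi$ denote the input marginal of $P$. For every $j$, we have $\mu\in U_j$ and $P\sim_{k_j}P_j$. In the rest of the proof, $(X,Y)\sim P$. Thus
\begin{equation}\label{eq:cond}
\text{given the $k_j$-cell of $X$, the label $Y$ has law $p_j^{V_j(X)}$.}
\end{equation}
Fix $n\ge\max_jN_j$, and consider the averaged classifier $\bar f=\E_\mu\wh f_n$. For $y\le q$, let $c_j(y|x)$ be the $\xi$-essential infimum of $\bar f(y|\cdot)$ over the $k_j$-cell of $x$, and let $c_0=0$. For $\xi$-almost every $x$, these numbers are nondecreasing in $j$ and satisfy $\sum_yc_j(y|x)\le1$. Therefore the numbers $w_j\triangleq\E\sum_yc_j(y|X)$ satisfy $0=w_0\le w_1\le\dots\le w_J\le1$.

The increment $c_i-c_{i-1}$ is nonnegative and constant on $k_i$-cells. By \eqref{eq:cond},
\begin{equation}\label{eq:increments}
\E\,c_j(Y|X)=\sum_{i\le j}\E\big[c_i(Y|X)-c_{i-1}(Y|X)\big]\le\sum_{i\le j}(1-r_i)(w_i-w_{i-1}).
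\end{equation}

Fix $j$. In each $k_j$-cell $D$ of positive $\xi$-measure, the set
\[
\{x\in D:\bar f(V_j(x)|x)\le c_j(V_j(x)|x)+\epsilon\}
\]
has positive $\xi$-measure. Let $\zeta$ place mass $\xi(D)$ on this set, in proportion to $\xi$, and let $Q=[\epsilon\xi+(1-\epsilon)\zeta]_j$. This distribution is nonatomic. By \eqref{eq:cond}, we have $Q\sim_{k_j}P$, and hence $Q\in\mc Q_j$. All entries of $p_j^v$ are at least $a_J$, so $Q\ge\rho P$. Lemma \ref{lem:lock} and the linearity of the risk give $R_Q(\bar f)\le b_j+\epsilon$. On the other hand,
\begin{align*}
1-R_Q(\bar f)&\le a_j+u_j\,\E\,c_j(V_j(X)|X)+2\epsilon\\
&=a_j(1-w_j)+\E\,c_j(Y|X)+2\epsilon,
\end{align*}
where the equality uses \eqref{eq:cond}. Together with \eqref{eq:increments}, this yields
\[
b_j+3\epsilon\ge\sum_{i\le j}r_i(w_i-w_{i-1})+(1-a_j)(1-w_j).
\]
The right side equals $\int\psi_{q,r_j}\,dF$ for the measure $F$ with mass $w_i-w_{i-1}$ at $r_i$ and mass $1-w_J$ at $0$. This measure does not depend on $j$, and it is supported on a fixed finite set. Letting $\epsilon\to0$ along a sequence on which its masses converge completes the proof.

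\subsection{Proofs of Theorems \ref{thm:frontier} and \ref{thm:constants}}
\label{pf:thms}

For Theorem \ref{thm:frontier}(a), let $r=R^*(P)$. We have $R_P(\wh f_{n,F})=\int R_P(\wh f_{n,t})\,F(dt)$. On the event of Lemma \ref{lem:target}, the limit superior of the integrand is at most $t$ for all $t>r$. For $t\le r$, the integrand is at most $1$. If $m=2$, it is at most $1-r$, since exchanging the two predictions turns a risk $R$ into $1-R$. The claim follows from the reverse Fatou lemma.

For part (b), enumerate the rationals in $(0,1-1/m)$. Apply Lemma \ref{lem:finite} to the first $J$ of them, with the bounds given by $\varphi$, and call the resulting measure $F_J$. We use $q=m$ if $m$ is finite, and a sufficiently large $q=q_J\to\infty$ otherwise. A subsequence of $F_J$ converges weakly to some $F$. The function $\psi_{m,r}$ is lower semicontinuous because $r\le1-r/(m-1)$, and $\psi_{q,r}\to\psi_{\infty,r}$ uniformly as $q\to\infty$. Hence $\varphi(r')\ge\int\psi_{m,r'}\,dF$ for every rational $r'\in(0,1-1/m)$. Let $r'$ decrease strictly to $r$. By dominated convergence, the integral tends to $\Phi_{m,F}(r)$, and the continuity of $\varphi$ gives $\varphi(r)\ge\Phi_{m,F}(r)$.

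We turn to Theorem \ref{thm:constants}. For the first density,
\[
\Phi_{\infty,F}(r)=1-\int_{(r,1]}(1-t)\,F(dt)=\min(r+1/e,\,1).
\]
For the second density and $r\le3/8$, we have $F([0,r])=(1-2r)^{-1/2}-1$. Differentiating \eqref{eq:Phi} on $(0,3/8)$ gives $\Phi_{2,F}'(r)=(1-2r)^{-1/2}-F([0,r])=1$. Since $\Phi_{2,F}(r)=1-r$ for $r\ge3/8$, we get $\Phi_{2,F}(r)=\min(r+1/4,\,1-r)$. This proves the upper bounds.

Suppose that a rule has weak excess $c$, and let $\kappa=1-1/m$. By Theorem \ref{thm:frontier}(b), some $F$ satisfies $\Phi_{m,F}(r)\le r+c$ on $[0,\kappa)$. For $s_0\in(0,1)$, let $S$ take values in $[s_0,1]$ with $\Pr(S\ge s)=(s_0/s)^\kappa$ on this interval, and put $\mathbf r=\kappa(1-S)$. For a point mass at $t=\kappa(1-v)$, where $v\le1$, Eq.~\eqref{eq:Phi} gives
\[
\E\,\Phi_{m,\delta_t}(\mathbf r)=\kappa-\kappa v\Pr(S>v)+(1-\kappa)\,\E\big[S\mathbf 1_{\{S\le v\}}\big].
\]
If $v<s_0$, this equals $\kappa-\kappa v$. If $s_0\le v<1$, it equals
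\[
\kappa-\kappa s_0^\kappa v^{1-\kappa}+\kappa s_0^\kappa\big(v^{1-\kappa}-s_0^{1-\kappa}\big)=\kappa-\kappa s_0.
\]
If $v=1$, it is at least $\kappa$. Integrating over $t$, we obtain $\E\,\Phi_{m,F}(\mathbf r)\ge\kappa-\kappa s_0$. Therefore
\[
c\ge\E\big[\Phi_{m,F}(\mathbf r)-\mathbf r\big]\ge\kappa(\E S-s_0)=\kappa\int_{s_0}^1(s_0/s)^\kappa\,ds.
\]
For finite $m$, the right side is $(m-1)(s_0^\kappa-s_0)$, which equals $\kappa^m$ at $s_0=\kappa^m$. For $m=\infty$, it is $s_0\log(1/s_0)$, which equals $1/e$ at $s_0=1/e$.

\subsection{Proof of Lemma \ref{lem:overfit}}
\label{pf:overfit}

Let $\xi$ be the input marginal of $P$. Let $(A_h,B_h)_{h\in\mc H_0}$ be a family of pairs of disjoint Borel sets that contains no independent sequence. For a finite Borel partition $\pi$, let $\partial_\pi h$ be the union of the cells that meet both $A_h$ and $B_h$ in positive $\xi$-measure. This set shrinks when $\pi$ is refined. We claim that
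\begin{equation}\label{eq:boundary}
\inf_\pi\sup_{h\in\mc H_0}\xi(\partial_\pi h)=0.
\end{equation}
The following argument is from Sections 2 and 3.2 of \cite{vh}, which build on \cite{bft}.

Suppose that there is $\delta>0$ such that every $\pi$ has an $h_\pi$ with $\xi(\partial_\pi h_\pi)\ge\delta$. The indicators of these sets form a net directed by refinement. This net has a weak cluster point $g$ in $L^2(\xi)$, and $\int g\,d\xi\ge\delta$. Let $E_1,\dots,E_l\subseteq\{g>0\}$ be Borel sets of positive measure. Since $\int_{E_i}g\,d\xi>0$, there is a partition $\pi$ such that every $E_i$ is a union of its cells and $\xi(E_i\cap\partial_\pi h_\pi)>0$. Hence all the sets $E_i\cap A_{h_\pi}$ and $E_i\cap B_{h_\pi}$ have positive measure, and they contain compact sets of positive measure. Start from the single set $\{g>0\}$, and repeat this step with the compact sets obtained. Nested nonempty compact sets have a common point, so the selected pairs form an independent sequence. This contradiction proves \eqref{eq:boundary}.

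Fix $\epsilon>0$ and a finite $L\le m$ with $P(Y>L)<\epsilon$. For (a), apply \eqref{eq:boundary} to the pairs $(\{h=y\},\{h=y'\})$ for each $y<y'\le L$. For (b), apply it to $(\{h=y\},\{h\ne y\})$ for each $y\le L$. Taking a common refinement, we obtain a partition $\pi$ such that, for every $h\in\mc H_0$, the union $\partial h$ of these finitely many boundaries has $\xi(\partial h)\le\epsilon$.

Let $E_0$ be the union of all $\xi$-null sets of the form $D\cap\{h=y\}$, with $D\in\pi$, $h\in\mc H_0$ and $y\in\mc Y$. This is a null set. The event
\[
\Gamma_h\triangleq\{X\in\partial h\cup E_0\}\cup\{Y>L\}
\]
has probability at most $2\epsilon$. Let $P_n$ denote the empirical distribution.

In case (a), on each cell outside $\partial h$, the function $h$ takes at most one value in $\{1,\dots,L\}$ off $E_0$. Let $g_h$ take that value on the cell when it exists, and the value $1$ on all other cells. Outside $\Gamma_h$, the equality $h(X)=Y$ implies $g_h(X)=Y$. Thus $R_n(h)\ge R_n(g_h)-P_n(\Gamma_h)$. There are only finitely many different pairs $(g_h,\Gamma_h)$, so the ergodic theorem gives
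\[
\liminf_n\min_{h\in\mc H_0}R_n(h)\ge R^*(P)-2\epsilon\quad\text{almost surely.}
\]

In case (b), the event $\{h(X)=Y\}$ coincides outside $\Gamma_h$ with a union $G_h$ of sets $D\times\{y\}$, where $D\in\pi$ and $y\le L$. Hence
\[
|R_n(h)-R_P(h)|\le|P_n(G_h)-P(G_h)|+P_n(\Gamma_h)+P(\Gamma_h).
\]
Again only finitely many sets occur, so the limit superior of the supremum over $h$ is at most $4\epsilon$ almost surely. Letting $\epsilon\to0$ along a sequence proves both parts.

\subsection{Proof of Lemma \ref{lem:hard}}
\label{pf:hard}

Let $(A_i,B_i)$ be an independent sequence of pairs of Borel sets. We first find a Cantor set $C\subseteq\mc X$ such that
\begin{equation}\label{eq:embed}
\text{for every clopen $D\subseteq C$, some $i$ satisfies $D\subseteq A_i$ and $C\setminus D\subseteq B_i$.}
\end{equation}
List the clopen subsets of $\Omega=\{0,1\}^{\mathbb N}$ as $D_1,D_2,\dots$. Consider the Borel set of pairs $(\omega,x)$ such that, for all $i$, we have $x\in A_i$ if $\omega\in D_i$ and $x\in B_i$ otherwise. By independence, every $\omega$ has a nonempty section. By (K3), (K1) and (K2), this set contains the graph of a continuous map defined on a Cantor set $\Omega'\subseteq\Omega$. The map is injective because clopen sets separate points. Its image satisfies \eqref{eq:embed}, because every clopen subset of $\Omega'$ is the trace of a clopen subset of $\Omega$. For the same reason, \eqref{eq:embed} passes to smaller Cantor sets.

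For (a), rename the two labels as $1$ and $2$. By \eqref{eq:embed}, the class $\mc H$ realizes every locally constant function $C\to\{1,2\}$. By Proposition \ref{prop:approx} applied to the cells of $C$, we have $\inf_{\mc H}R_P=R^*(P)$ for every $P$ on $C\times\{1,2\}$. Take a rule with weak excess $c$ over $\mc H$, restrict it to $C$, and replace every prediction outside $\{1,2\}$ by $1$. This gives a binary rule on $C$ with weak excess $c$ over the Bayes risk. Theorem \ref{thm:constants} implies $c\ge1/4$.

For (b), rename the distinguished label as $1$, and suppose that a rule has weak excess $0$ over $\mc H$. We may assume that $C$ is regular. Let $\mc Q$ be the closed set of distributions $Q$ on $C\times\mc Y$ such that
\[
Q(D\times\{1\})\ge\tfrac34\,Q(D\times\mc Y)\quad\text{for all clopen }D\subseteq C.
\]
Some member of $\mc H$ equals $1$ on all of $C$, so Lemma \ref{lem:lock} applies with $b=1/4$. Taking $U=\mc M$ and $\epsilon=\rho=1/4$, we obtain $U',k,N$ and a law $\mu_0\in U'$ with marginal $P_0\in\mc Q$. Increase $k$ so that, with $\tau=2^{-k}$, the closed ball of radius $2\tau$ around $\mu_0$ lies in $U'$.

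Split each $k$-cell $D$ into its two $(k+1)$-cells $D'$ and $D''$. By \eqref{eq:embed}, some $h\in\mc H$ equals $1$ on every $D'$ and differs from $1$ throughout every $D''$. Choose nonatomic distributions $\lambda_D'$ on $D'$ and $\lambda_D''$ on $D''$. Since $\mc Y$ is countable, we can arrange that $h$ is $\lambda_D''$-almost surely equal to a constant $y_D\ne1$.

We modify the examples of $\mu_0$ independently, as follows. An example $(x,y)$ with $x\in D$ is replaced by a draw from
\[
(1-\tau)\,\lambda_D'\otimes\delta_y+\tfrac34\tau\,\lambda_D'\otimes\delta_1+\tfrac14\tau\,\lambda_D''\otimes\delta_{y_D}.
\]
The new law belongs to $\mc M$ and is within distance $2\tau$ of $\mu_0$, so it lies in $U'$. Call its marginal $P$. By ergodic approximation, there is an ergodic $\mu\in U'$ with marginal $P$.

Under $P$, the label $1$ has conditional probability at least $3/4$ on each $D'$, and the label is $y_D$ on each $D''$. Hence $h$ is a Bayes classifier. Put $\lambda''=\sum_DP_0(D\times\mc Y)\lambda_D''$. Every classifier $f$ satisfies
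\[
R_P(f)-R_P(h)\ge\frac\tau4\int f(1|x)\,d\lambda''(x).
\]
Since the rule has weak excess $0$, it follows that $\E_\mu\int\wh f_n(1|x)\,d\lambda''(x)\to0$.

Finally, let
\[
Q\triangleq\sum_{D,y}P(D\times\{y\})\,\big(\tfrac14\lambda_D'+\tfrac34\lambda_D''\big)\otimes\delta_y.
\]
This distribution is nonatomic, and it satisfies $Q\sim_kP$ and $Q\ge P/4$. Within each $k$-cell, its label is independent of its input and equals $1$ with probability at least $3/4$. Thus $Q\in\mc Q$, and Lemma \ref{lem:lock} gives $\E_\mu R_Q(\wh f_n)\le1/2$ for all $n\ge N$. However,
\[
\E_\mu R_Q(\wh f_n)\ge\frac9{16}\,\E_\mu\int\big(1-\wh f_n(1|x)\big)\,d\lambda''(x)\longrightarrow\frac9{16}.
\]
This contradiction proves (b).

\end{document}
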